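# Initialization Matters in Reverse: A Privacy Threshold for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Zhu, Liu, Shokri and Cevher bound the KL privacy loss of unclipped Langevin training of a linearized ReLU network in terms of $B$, the expected squared gradient norm at initialization. Under LeCun and Xavier initialization, $B$ is roughly $2^{-L}$ at depth $L$. They ask whether the resulting benefit of depth carries over to the network itself. We determine how far it does, when the injected noise is not much larger than the initialization.

Their privacy bound remains true up to time $B^{-1/2}/\mathrm{poly}(L)$, but in that period the network learns nothing on any dataset. At a time $T$ that is only a $\mathrm{poly}(L)$ factor later, privacy requires $T^{(1/2-o(1))L}$ records. With fewer, a single prediction of the final model reveals a training label on an explicit pair of neighboring datasets. This exponent is tight. As a consequence, at polynomial width, privately reaching a small time-averaged training risk takes $2^{(1/4+o(1))L^2}$ records under LeCun or Xavier initialization, even for the simplest task. Under He initialization, polynomially many records suffice for that task.

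## 1 Introduction

Private training usually clips every per-record gradient before adding noise [2]. The privacy guarantee then says nothing about the architecture. Ye et al. [1] remove clipping, so that width, depth and initialization enter the analysis. For Langevin diffusion on a linearized network with $n$ records, noise level $\sigma$ and training time $T$, they bound the KL privacy loss by $2BT/(n^2\sigma^2)$. Their constant $B$ shrinks exponentially with depth under LeCun and Xavier initialization and grows under He initialization. They conclude that the first two schemes give a better privacy-utility trade-off, and their closing open problem is whether this extends to deep networks.¹ We study the following form of that problem.

> *For how long does a small initial gradient protect the training data of a real deep network, and what does privacy cost once the network learns?*

We answer it with upper and lower bounds for the fully connected ReLU network, with all layers trained and no linearization. Table 1 collects the bounds. There are two main findings.

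- **Privacy has a threshold in time, near $B^{-1/2}$.** Before it, the linearized bound holds for the real network up to a universal constant (Theorem 3.2). After it, about $T^{L/2}$ records are necessary (Theorem 4.1) and sufficient (Theorem 3.1). The lower bound uses one prediction of the final model. It therefore survives hiding the trajectory, hiding the weights, and passing to $(\varepsilon,\delta)$-differential privacy (DP).
- **The ranking of initializations is reversed.** Learning cannot start before the threshold. A smaller $B$ forces a longer run, and a worst-case dataset uses that time to inflate the network. The resulting sample size is about $B^{-L/4}$ (Theorem 5.1).

**Table 1.** Records needed for $\varepsilon$-KL privacy, with $\varepsilon\le1$, $n\ge L^2$, width $m$, and the best noise level satisfying $\sigma^2T\le1/m$. The upper bounds in the last two rows are for the task of Definition 2.3. The last row assumes $m\ge L^{125}$.

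| Initialization | Training time | Necessary | Sufficient |
|---|---|---|---|
| LeCun, Xavier | $T\le L^{-8}B^{-1/2}$ (nothing is learned) | – | $\sqrt{m/\varepsilon}$ |
| LeCun, Xavier | $2L^{17}B^{-1/2}\le T\le2^L$ | $(T/2L^{17})^{L/2}$ | $(CT)^{L/2}/\sqrt\varepsilon$ |
| LeCun, Xavier | enough for average risk $L^{-26}$ | $B^{-L/4}$ | $L^{CL}B^{-L/4}/\sqrt\varepsilon$ |
| He | enough for average risk $L^{-26}$ | – | $\mathrm{poly}(L)/\sqrt\varepsilon$ |

The main difficulty is to prove that noisy training makes progress far from its initialization. Itô's formula for the loss contains a singular term of either sign at each ReLU kink, and the run is exponentially long. We avoid these terms with a time-reversal inequality that involves no second derivative of the loss (Lemma 4.2).

¹ The $\tilde O$ in the rate $\tilde O(n^{-2}+(2^L\varepsilon)^{-1/2})$ of [1, Table 1] must conceal depth-dependent constants. Indeed, by the Bretagnolle–Huber inequality, an $\varepsilon$-KL-private algorithm misclassifies a uniformly random training label with probability at least $e^{-\varepsilon}/4$. The substantive question is whether a small $B$ helps at all. We do not use that rate.

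### 1.1 Related Works

***Privacy of neural network training.*** The closest work is [1]. For the real network, its Lemma 3.2 gives an upper bound that is exponential in $T$, under a relaxed smoothness assumption. That assumption fails for $L\ge3$, where loss gradients can grow like $\|W\|^{L-1}$. Other utility analyses treat kernel or random-feature models [3, 4], two-layer networks [5], or clipped Langevin dynamics [6]. Wang, Bu and Zhang [7] study width scaling under privacy and leave depth scaling open. For convex losses, hiding the iterates keeps the privacy loss bounded in time [8, 9]. We know of no earlier lower bound on the privacy loss of a trained deep network that is superexponential in depth.

***Poisoning attacks on privacy.*** Tramèr et al. [10] show that poisoned records can increase the leakage of other records. Feng and Tramèr [11] obtain leakage by corrupting the initial weights. In our construction, the loss and the random initialization are standard, and the data are fixed in advance.

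***Training dynamics.*** Long plateaus at large depth are known for linear networks [12, 13], and norm growth under the logistic loss is known for homogeneous models [14]. Our slope inequality (3) is a ReLU analogue of an identity for balanced linear networks [15]. Lemma B.2 is a version of the perturbation bounds of Allen-Zhu, Li and Song [16], reproved in the form we need. Lemma 4.2 builds on forward-backward martingales [17], fluctuation relations [18, 19], and the use of test currents to bound dissipation [20].

## 2 Problem and Methodology

A dataset is $\mathcal D=((x_i,y_i))_{i\le n}$ with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. Its empirical risk is
$$\mathcal L(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad \ell(z)=\log(1+e^{-z}).$$

***Network.*** Let $\phi$ be the ReLU. Put $h_0=x$, $h_l=\phi(W_lh_{l-1})$ for $l<L$, and $f_W(x)=W_Lh_{L-1}$. The widths are $m_0=d$, $m_1=\dots=m_{L-1}=m$ and $m_L=1$.

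***Langevin diffusion.*** With $b=-\nabla\mathcal L$ and a standard Brownian motion $Z$, training follows
$$dW_t=b(W_t)\,dt+\sqrt{2\sigma^2}\,dZ_t,\qquad\sigma>0.\tag{1}$$

***Initialization.*** The entries of layer $l$ are independent $\mathcal N(0,\beta_l)$. The variance $\beta_l$ is $1/m_{l-1}$ for LeCun, $2/(m_{l-1}+m_l)$ for Xavier, and $2/m_{l-1}$ for He. The gradient norm constant of [1] is
$$B=d\sum_{l=1}^L\prod_{j\ne l}\frac{m\beta_j}2 .$$

### 2.1 Our objective and methodology

**Definition 2.1 (KL privacy).** Two datasets of size $n$ are neighbors if they differ in one record. An output is $\varepsilon$-KL private if its laws on any two neighbors have KL divergence at most $\varepsilon$.

**Assumption 2.2.** Inputs satisfy $\|x\|\le\sqrt d$, as in [1]. The depth exceeds a universal constant, $d\le m$, and $L^{20}\le m\le2^{L/20}$.

This assumption is in force throughout, and $c,C$ denote positive universal constants. We have not optimized the powers of $L$. All three schemes satisfy $1/m\le\beta_l\le2/m_{l-1}$, and
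$$2^{-L}\le B\le8mL\,2^{-L}\le2^{-2L/3}\ \ \text{(LeCun, Xavier)},\qquad m(L-1)\le B\le mL\ \ \text{(He)}.\tag{2}$$

The noise adds variance $2\sigma^2T$ to each weight, so initializations can be compared only when it does not overwrite them. We always assume $\sigma^2T\le1/m$, and sometimes $\sigma^2T\le1/(mL)$. Up to logarithms, the second condition is the LeCun calibration of [1, Corollary 6.4]. That corollary also takes $T$ proportional to $B^{-1/2}$, which is the time scale studied here.

**Definition 2.3 (Utility).** The average risk is $\bar{\mathcal L}=\frac1T\int_0^T\mathcal L(W_t)\,dt$. A *one-point dataset* consists of $n$ copies of one record $(x,y)$ with $\|x\|=\sqrt d$.

The average risk is the mean risk of a uniformly random checkpoint. It is the nonconvex counterpart of the averaged iterate used in [1]. Our trade-off lower bound holds for every dataset, and one-point datasets show that it is tight.

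## 3 KL Privacy Upper Bounds for Fully Connected ReLU Networks

The two bounds in this section hold for all three initializations, with the whole trajectory released. The first holds at every training time.

**Theorem 3.1 (Polynomial growth in time).** If $\sigma^2T\le1/m$, then for all neighboring datasets
$$\mathrm{KL}(W_{[0,T]}\|W'_{[0,T]})\le\frac{dLT\,(C(m+T))^{L-1}}{n^2\sigma^2}.$$

***Proof sketch.*** Homogeneity gives $\langle W,b\rangle\le L$ on every dataset. Hence $\|W_t\|^2$ grows at most linearly, and the squared gradient norm has degree $L-1$ in it. See Appendix B.1.

The second bound transfers [1, Corollary 4.2] to the real network, up to the time
$$T_*:=L^{-8}B^{-1/2}.$$

**Theorem 3.2 (Before the threshold).** If $T\le T_*$ and $\sigma^2T\le1/(mL)$, then for all neighboring datasets
$$\mathrm{KL}(W_{[0,T]}\|W'_{[0,T]})\le\frac{CBT}{n^2\sigma^2}.$$
Moreover, $\mathbb E|\mathcal L(W_t)-\log2|\le C\sqrt B$ for every dataset and every $t\le T$.

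***Proof sketch.*** Within distance $L^{-7}$ of Gaussian weights, gradients have norm $O(\sqrt B)$. The drift cannot cover this distance by time $T_*$. The exceptional event is controlled by the moments behind Theorem 3.1. See Appendix B.2.

**Remark 3.3.** Under LeCun and Xavier initialization, depth therefore does improve privacy before time $T_*$. Throughout that period, however, the expected risk is exponentially close to that of the zero predictor.

## 4 Privacy Lower Bound after the Threshold

We now show that the time limit in Theorem 3.2 is optimal up to $\mathrm{poly}(L)$, and that Theorem 3.1 is nearly attained beyond it.

**Theorem 4.1 (One prediction reveals a label).** Use LeCun or Xavier initialization. Let $L^2\le n\le2^{L^2}$, and fix $x$ with $\|x\|=\sqrt d$. There are datasets $\mathcal D,\mathcal D'$ of size $n$, differing in one label, with the following property. Whenever
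$$T\ge L^{17}\big(B^{-1/2}+n^{2/L}\big)\qquad\text{and}\qquad\sigma^2T\le1/m,$$
we have
$$\mathbb P_{\mathcal D}\big(f_{W_T}(x)>e^{3L}n\big)\ge1-\frac CL,\qquad\mathbb P_{\mathcal D'}\big(f_{W_T}(x)>e^{3L}n\big)\le e^{-L}.$$
In particular, $f_{W_T}(x)$ has KL privacy loss at least $L/2$ and is not $(L/2,1/2)$-DP.

***The construction.*** Every record of $\mathcal D$ has the form $(a_ix,+1)$ with $a_i\in[0,1]$. The risk then depends only on $f=f_W(x)$:
$$\mathcal L=\Lambda(f),\qquad\Lambda(z)=\frac1n\sum_i\ell(a_iz),\qquad g:=-\Lambda',\qquad\psi(z):=zg(z).$$
We use the scales $1,\frac12,\frac14,\dots$. As one scale is fitted, the next takes over, so $\psi$ stays bounded below on a very long interval.

Next, let $\rho_l=\|h_l\|/\|h_{l-1}\|$, with $h_L=f\neq0$. Rescaling the activations of layer $l$ shows that $\|\nabla_{W_l}f\|\ge|f|/\rho_l$. Since $\prod_l\rho_l=|f|/\sqrt d\le|f|$, the AM–GM inequality gives
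$$\|\nabla f\|^2\ge f^2\sum_l\rho_l^{-2}\ge L|f|^{2-2/L}.\tag{3}$$
Without noise, and for $f>0$, this yields $\frac d{dt}f^{2/L}\ge2\psi(f)$. So after the plateau, $f$ grows like $t^{L/2}$. Flipping one label at scale $1$ makes the risk at least $f/n$, which stops the growth.

To carry this argument through the noise we use the next lemma. Let $V_s$ be the diagonal matrix with entries $\beta_l+2\sigma^2s$ on layer $l$.

**Lemma 4.2 (Dissipation inequality).** Let $\xi(s,w)$ be a vector field that is piecewise constant in $s$ and locally Lipschitz in $w$. Put
$$\Phi_\xi(s,w)=2\langle\xi,b\rangle-2\|\xi\|^2+2\sigma^2\operatorname{div}\xi+\sigma^2\langle b-2\xi,V_s^{-1}w\rangle .$$
Then for every dataset and every $t$,
$$\mathbb E\exp\Big\{\frac1{2\sigma^2}\Big[\mathcal L(W_t)-\mathcal L(W_0)+\int_0^t\Phi_\xi(s,W_s)\,ds\Big]\Big\}\le1 .$$

***Proof sketch.*** We apply an exponential supermartingale to the reversed trajectory. Taking the drift-free Gaussian process as the reference cancels all terms proportional to the number of parameters. See Appendix C.1.

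**Lemma 4.3 (Amplification).** Use LeCun or Xavier initialization and a dataset $((a_ix,+1))_i$ as above, with at least half of the $a_i$ equal to $1$. Suppose $F\ge2$, $0<\lambda\le1$, and $\psi(z)\ge\lambda\min\{z,1\}$ on $[0,2F]$. Put
$$\Theta=L^{10}\lambda^{-2}\big(B^{-1/2}+F^{2/L}\big).$$
If $T\ge\Theta$ and $\sigma^2T\le1/m$, then with probability at least $1-C/L$,
$$\int_0^T\big(1+\mathcal L(W_t)\big)\,\mathbf 1\{f_{W_t}(x)\le F\}\,dt\le\Theta .$$

***Proof sketch.*** Until time $T_*$, we take $\xi$ in the last layer, which certifies a small initial decrease of the risk. Afterwards we take the field that rescales all activations. Its divergence has an explicit lower bound, and Lemma 4.2 turns (3) into a differential inequality. Appendix C.2 gives the proof, and Appendix C.3 deduces Theorem 4.1.

**Remark 4.4 (Privacy is not monotone in depth).** Fix a large $T$ and take the width polynomial in $L$. The threshold is then at $L\approx2\log_2T$. Somewhat below this depth, the required sample size $T^{(1/2+o(1))L}$ rises with $L$. Somewhat above it, the privacy bound falls like $2^{-L}$. The experiments in [1, Figure 2] also show a rise and then a fall, and the fall disappears with longer training. Our asymptotic theorems do not cover the network sizes used there.

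## 5 Privacy-Utility Trade-off for Fully Connected ReLU Networks

Theorem 3.2 shows that utility needs a long run, and Theorem 4.1 gives the privacy cost of that run.

**Theorem 5.1 (Sample size for private learning).**

1. Use LeCun or Xavier initialization, with $n\ge L^2$ and $\sigma^2T\le1/m$. Suppose $\mathbb P(\bar{\mathcal L}\le L^{-26})\ge1/2$ on at least one dataset. If $W_T$ is $(L/4)$-KL private or $(L/2,1/2)$-DP, then
$$n>B^{-L/4}=2^{L^2/4-O(L\log m)}.$$
2. Under either of these initializations, there are $T,\sigma$ with $\sigma^2T=1/(mL)$ such that $\mathbb P(\bar{\mathcal L}\le L^{-26})\ge1-C/L$ on every one-point dataset. With this choice, the trajectory is $\varepsilon$-KL private whenever $n\ge L^{CL}B^{-L/4}/\sqrt\varepsilon$.
3. Use He initialization, with $0<\alpha\le1$ and $m\ge L^{17}\alpha^{-4}$. There are $T,\sigma$ with $\sigma^2T=1/(mL)$ such that $\mathbb E\bar{\mathcal L}\le C\alpha$ on every one-point dataset. With this choice, the trajectory is $\varepsilon$-KL private whenever $n\ge CL/(\alpha^2\sqrt\varepsilon)$.

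Privacy in parts 2 and 3 is over all neighboring datasets. Taking $\alpha=L^{-27}$ in part 3 matches the utility of part 2. On the same architecture, halving the He variances thus raises the sample size from $\mathrm{poly}(L)$ to $2^{(1/4+o(1))L^2}$, at fixed $\varepsilon$ and polynomial width.

The attack behind part 1 uses inputs of very small norm. An exponential cost remains for normalized inputs and constant accuracy, with no poisoned records.

**Proposition 5.2 (Every learned dataset leaks).** Use LeCun or Xavier initialization with $\sigma^2T\le1/(mL)$. Let $\mathcal D$ be any dataset with all $\|x_i\|=\sqrt d$ and $\mathbb E\bar{\mathcal L}\le1/2$. Then flipping some label of $\mathcal D$ gives
$$\mathrm{KL}(W_{[0,T]}\|W'_{[0,T]})\ge\frac1{Bn^2}.$$

Both results are proved in Appendix D.

## 6 Conclusion

Under LeCun and Xavier initialization, the linearized privacy bound of [1] extends to the real network until roughly the time at which learning can begin. It fails soon afterwards, and the worst-case sample size is then determined up to a factor $L^{O(L)}$ at fixed $\varepsilon$. For the privacy-utility trade-off, an exponentially small $B$ is harmful.

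Our results concern bias-free, single-output networks trained in continuous time without clipping. They leave a $\mathrm{poly}(L)$ window around the threshold undecided. The average-risk requirement in Theorem 5.1 rules out stopping inside this window, whereas a requirement on the final risk alone might not. The optimal sample size when all inputs have equal norm also remains open.

## A Symbols and standard facts

Unmarked norms are Euclidean or Frobenius. We write $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$, $u_\pm=\max\{\pm u,0\}$ and $\mathcal L_t=\mathcal L(W_t)$. The number of parameters is $p\le m^2L$.

Gradients are computed by backpropagation with $\phi'(0)=0$. They equal the true gradients almost everywhere, and $\langle W_l,\nabla_{W_l}f\rangle=f$ everywhere. So for each layer, with $u_i=y_if_W(x_i)$,
$$\langle W_l,b_l\rangle=\frac1n\sum_i\frac{u_i}{1+e^{u_i}}\in[-\mathcal L(W),\,1].\tag{4}$$

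For centered Gaussian weights with variances $v_l$, we have $\mathbb Ef_W(x)^2=\|x\|^2v_L\prod_{l<L}(mv_l/2)$. At initialization this is at most $\min\{2,2B/m\}$. In particular $\|\mathcal L_0\|_{(2)}\le3$.

We use three standard facts about (1).

***Existence.*** A locally bounded Borel drift with nondegenerate additive noise gives a unique strong solution up to explosion [21]. By (4) there is no explosion. Each $W_t$ has a density.

***Girsanov's formula.*** For two such diffusions with drifts $b,b'$ and the same initial law,
$$\mathrm{KL}(W_{[0,T]}\|W'_{[0,T]})=\frac1{4\sigma^2}\int_0^T\mathbb E\|b(W_t)-b'(W_t)\|^2dt.\tag{5}$$
This is [1, Theorem 3.1], with the constant corrected for the normalization in (1). For neighboring datasets, (5) is at most $(n\sigma)^{-2}\int_0^T\sup_x\mathbb E\|\nabla f_{W_t}(x)\|^2dt$.

***Reversibility.*** The diffusion is reversible for the measure $e^{-\mathcal L/\sigma^2}dw$. This is classical for smooth potentials. It extends to locally Lipschitz ones by mollification, because the Girsanov densities converge for the processes stopped on leaving a ball.

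Let $R$ reverse paths on $[0,t]$, and let subscripts on $\mathbb E$ denote initial densities. For probability densities $q,\pi$ and a path functional $\Xi\ge0$, reversibility gives
$$\mathbb E_q\Big[\Xi\;e^{(\mathcal L_t-\mathcal L_0)/\sigma^2}\frac{\pi(W_t)}{q(W_0)}\Big]\le\mathbb E_\pi[\Xi\circ R],\tag{6}$$
with equality if $q>0$.

## B Deferred proofs for Section 3

### B.1 Proof of Theorem 3.1

**Lemma B.1.** If $\sigma^2t\le1/m$, then for every dataset and input,
$$\big\|\|W_t\|^2\big\|_{(2L)}\le CL(m+t),$$
$$\big\|\|\nabla f_{W_t}(x)\|^2\big\|_{(2)}\le dL(C(m+t))^{L-1},\qquad\big\|f_{W_t}(x)^2\big\|_{(2)}\le d(C(m+t))^L.$$

*Proof.* Let $S=\|W\|^2$ and $q=2L$. Itô's formula, localized in the usual way, and (4) give
$$\frac d{dt}\mathbb ES_t^q\le q(2L+2\sigma^2p+4\sigma^2q)\,\mathbb ES_t^{q-1}.$$
Hence $\|S_t\|_{(q)}\le\|S_0\|_{(q)}+t(2L+2\sigma^2p+4\sigma^2q)$. Since $\|\chi_k^2\|_{(q)}\le k+2q$, we have $\|S_0\|_{(q)}\le CmL$. This proves the first bound.

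By AM–GM, $\|\nabla f\|^2\le dL(S/(L-1))^{L-1}$ and $f^2\le d(S/L)^L$. These give the other two bounds. ∎

Theorem 3.1 follows from Lemma B.1 and (5).

### B.2 Proof of Theorem 3.2

Let $r=L^{-7}$ and $\Gamma(W,x)=\sup_{\|\Delta\|\le r}\|\nabla f_{W+\Delta}(x)\|$.

**Lemma B.2.** Fix an input $x$. Let $W$ have independent centered Gaussian entries with layer variances $v_l\in[\beta_l,(1+2/L)\beta_l]$. Then $\mathbb E\Gamma^2\le C^LB$. With probability at least $1-e^{-L^4}$,
$$\Gamma^2\le CB\qquad\text{and}\qquad\inf_{\|\Delta\|\le r}\|h_{L-1}(W+\Delta;x)\|^2\ge\frac{cB}L\cdot\frac{\|x\|^2}d.$$

*Proof.* **Normalization.** Put $\kappa_l^2=mv_l/2\ge1/2$ and $M_l=W_l/\kappa_l$, so every entry of $M$ has variance $2/m$. We have
$$d\sum_l\prod_{j\ne l}\kappa_j^2\le e^2B,\qquad d\prod_{l<L}\kappa_l^2\ge\frac B{2L}.$$
By homogeneity, it suffices to treat $M$ with a unit input and perturbations $\|E_l\|\le2r$. We must show $\|\nabla_{M_l}f\|\le C$ and $\|h_{L-1}\|\ge c$ at $M+E$.

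The moment bound follows from $\Gamma^2\le e^2B\prod_l(2+\|M_l\|_{\rm op})^2$ and the independence of the layers.

**Products with modified masks.** Let $z_l=M_lh_{l-1}$ and $D_l^0=\operatorname{diag}\mathbf 1\{z_l>0\}$. Call a diagonal $0/1$ matrix *admissible* at layer $l$ if it differs from $D_l^0$ in at most $m/L^3$ entries. Put $q=\lfloor m/L\rfloor$.

Condition on the earlier layers, and fix a unit vector $u$. The variables $G_j=\sqrt{m/2}\,(M_lu)_j$ are standard normal. The symmetry of each row under negation gives
$$\mathbb Ee^{(2q/m)(D_l^0)_{jj}G_j^2}\le\tfrac12+\tfrac12(1-4q/m)^{-1/2}\le1+q/m+C/L^2 .$$
Now use $y^q\le e^{q(y-1)}$, and give each changed mask entry the weight $L^{-2}$. The weighted sum over all masks factorizes over the rows, so
$$\mathbb E\sum_{D\text{ admissible}}\|DM_lu\|^{2q}\le L^{2m/L^3}e^{-q}\big(1+q/m+C/L^2\big)^m\le e^{Cq/L}.$$

For $1\le i\le j<L$, let $J_{ij}^D=D_jM_j\cdots D_{i+1}M_{i+1}$, with $J^D_{ii}=I$. Iterating over the layers gives $\mathbb E\sum_D\|J_{ij}^Du\|^{2q}\le C^q$, where the sum is over admissible sequences.

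Replace $u$ by an independent standard Gaussian vector $\zeta$. The bound becomes $(Cm)^q$. For a fixed square matrix $J$, we have $\mathbb E\|J\zeta\|^{2q}\ge(q/e)^q\|J\|_{\rm op}^{2q}$, and $\|J^\top\zeta\|$ has the law of $\|J\zeta\|$. Therefore
$$\mathbb E\sum_D\|J^D_{ij}\|_{\rm op}^{2q}\le(CL)^q,\qquad\mathbb E\sum_D\|M_LJ^D_{i,L-1}\|^{2q}\le C^q .$$

**A good event.** Outside probability $CL^2e^{-cm/L^3}\le e^{-L^4}$, the following hold for all indices and all admissible masks.

- $\|J_{ij}^D\|_{\rm op}\le C\sqrt L$ and $\|M_LJ^D_{i,L-1}\|\le C$, by Markov's inequality.
- $\|M_l\|_{\rm op}\le C$, by the standard Gaussian matrix bound.
- $\frac12\le\|h_l\|\le2$ for $l<L$, since Bernstein's inequality puts each ratio $\|h_l\|^2/\|h_{l-1}\|^2$ within $1/L$ of $1$.
- For $l<L$, at most $m/(2L^3)$ coordinates of $z_l$ have modulus at most $L^{-3}/(10\sqrt m)$, by Chernoff's inequality.

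**Perturbation.** Use primes for the network $M+E$. We show by induction that $D'_l$ is admissible and $\|h'_l-h_l\|\le CL^{3/2}r$.

Given the claim for earlier layers, $\|z'_l-z_l\|\le C'L^{3/2}r$. So the masks at layer $l$ differ in at most $m/(2L^3)+C''mL^9r^2\le m/L^3$ entries. Hence $h'_l-h_l=\tilde D_l(z'_l-z_l)$, where $\tilde D_l$ is a convex combination of admissible masks. Unrolling gives
$$h'_l-h_l=\sum_{i\le l}J_{il}^{\tilde D}\tilde D_iE_ih'_{i-1}.$$
By multilinearity in the masks, its norm is at most $L\cdot C\sqrt L\cdot2r\cdot3$. This closes the induction and gives $\|h'_{L-1}\|\ge1/4$.

Finally, expand the backward product $M'_LD'_{L-1}M'_{L-1}\cdots M'_{l+1}D'_l$ in the matrices $E_j$. Its norm is at most $C(1+Cr\sqrt L)^L\le C'$. Multiplying by $\|h'_{l-1}\|\le3$ bounds $\|\nabla_{M_l}f\|$. ∎

**Lemma B.3.** Let $t\le T_*$ and $\sigma^2t\le1/(mL)$. For every dataset and input,
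$$\mathbb E\|\nabla f_{W_t}(x)\|^2\le CB,\qquad\mathbb E|f_{W_t}(x)|\le C\big(\sqrt{B/m}+Bt\big)\le CL^{-8}\sqrt B .$$
If $\|x\|=\sqrt d$, then $\|h_{L-1}(W_t;x)\|^2\ge cB/L$ with probability at least $1-e^{-L^3}$.

*Proof.* Let $\bar W_s=W_0+\sqrt{2\sigma^2}Z_s$. Lemma B.2 applies to $\bar W_s$ for every $s\le t$. Put $\bar\Gamma_s=\frac1n\sum_i\Gamma(\bar W_s,x_i)$. By Cauchy–Schwarz,
$$\mathbb E\big(\bar\Gamma_s-\sqrt{CB}\big)_+\le\sqrt{C^LB}\,e^{-L^4/2}.$$
So outside probability $e^{-L^4/3}$, we have $\int_0^t\bar\Gamma_s\,ds\le C't\sqrt B<r$.

The inequality $\|b(W_s)\|\le\bar\Gamma_s$ holds as long as $\|W_s-\bar W_s\|\le r$. By continuity, $\|W_t-\bar W_t\|\le C't\sqrt B$ on this event.

Now apply Lemma B.2 to $(\bar W_t,x)$. Outside total probability $e^{-L^3}$, it gives the bounds on the gradient and on $h_{L-1}$. It also gives $|f_{W_t}(x)|\le|f_{\bar W_t}(x)|+CBt$, where $\mathbb Ef_{\bar W_t}(x)^2\le CB/m$.

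On the exceptional event we use Lemma B.1. Since $d,m,t\le2^L$, this event contributes at most $e^{CL^2-L^3/2}\le B/m$ to the second moments of $f$ and $\nabla f$. ∎

Theorem 3.2 follows from Lemma B.3, formula (5), and the bound $|\ell(z)-\log2|\le|z|$.

## C Deferred proofs for Section 4

### C.1 Proof of Lemma 4.2

First let $\xi$ be smooth. Let $p_s$ be the density of $\mathcal N(0,V_s)$, and put
$$\zeta_0=-\sigma^2\nabla\log p_s=\sigma^2V_s^{-1}w,\qquad\zeta=\xi+\zeta_0 .$$
With $\circ$ denoting the Stratonovich integral, define
$$\sigma^2\log\Xi=\int_0^t\zeta\circ dW+\int_0^t\big(\langle\zeta,b\rangle+\sigma^2\operatorname{div}\zeta-\|\zeta\|^2\big)ds .$$
A Stratonovich integral is a limit of symmetric Riemann sums, so it changes sign under reversal. Write $\hat\zeta(s,\cdot)=\zeta(t-s,\cdot)$ and convert to Itô form. This gives
$$\Xi\circ R=\exp\Big\{-\frac{\sqrt2}\sigma\int_0^t\hat\zeta\cdot dZ-\frac1{\sigma^2}\int_0^t\|\hat\zeta\|^2ds\Big\},$$
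which has expectation at most $1$.

Apply (6) with $q=p_0$ and $\pi=p_t$. The heat equation $\partial_sp_s=\sigma^2\Delta p_s$ and the chain rule give
$$\sigma^2\log\frac{p_t(W_t)}{p_0(W_0)}+\int_0^t\zeta_0\circ dW+\int_0^t\big(\sigma^2\operatorname{div}\zeta_0-\|\zeta_0\|^2\big)ds=0 .$$
Cancel these terms and convert $\int\xi\circ dW$ to Itô form. We obtain $\mathbb Ee^{(X+N)/\sigma^2}\le1$, where
$$X=\mathcal L_t-\mathcal L_0+\int_0^t\Phi_\xi\,ds,\qquad N=\sqrt{2\sigma^2}\int_0^t\xi\cdot dZ+\int_0^t\|\xi\|^2ds .$$
The exponential supermartingale bound also gives $\mathbb Ee^{-N/\sigma^2}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{X/(2\sigma^2)}\le1$.

For general $\xi$, mollify in $(s,w)$. The mollified fields and their divergences are locally uniformly bounded and converge almost everywhere. Each $W_s$ has a density, so $\int\Phi_\xi\,ds$ converges almost surely. Fatou's lemma completes the proof. ∎

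***Two consequences.*** For any such field, let $Y_t=(\mathcal L_t-\mathcal L_0+\int_0^t\Phi_\xi\,ds)_+$. Then $\mathbb P(Y_t>u)\le e^{-u/(2\sigma^2)}$, so
$$\mathbb EY_t\le2\sigma^2,\qquad\|Y_t\|_{(2)}\le3\sigma^2.\tag{7}$$
For $\xi=0$, (4) gives $\Phi_0\ge-\sigma^2mL\,\mathcal L$. Minkowski's and Grönwall's inequalities then show that, on every dataset,
$$\|\mathcal L_t\|_{(2)}\le3(1+\sigma^2)\,e^{\sigma^2mLt}.\tag{8}$$

### C.2 Proof of Lemma 4.3

Here $b=g(f)\nabla f$ and $\langle W_l,b_l\rangle=\psi(f)$. Directly from the definitions,
$$|g'|\le\tfrac14,\qquad g\ge\tfrac18\ \text{ on }(-\infty,1],\qquad\psi(f)_-\le\min\{|f|,\ \mathcal L,\ 2(\mathcal L-\log2)_+\}.$$
Write $f_t=f_{W_t}(x)$ and $\gamma=L^{-10}\sqrt B$. The hypotheses imply
$$\sigma^2\le\lambda^2\gamma/m,\qquad\sigma^2T_*\le L^{-18}/m.\tag{9}$$

We use one field on $[0,T_*]$ and another on $(T_*,T]$. Put $I_t=\log2-\mathcal L_0+\int_0^t\Phi_\xi\,ds$. By the definition of $Y_t$,
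$$\log2-\mathcal L_t\ge I_t-Y_t.\tag{10}$$

**Step 1: an initial decrease.** On $[0,T_*]$, let $\xi$ equal $\frac12g(f)h_{L-1}^\top$ in the last layer and $0$ elsewhere. Its divergence is $\frac12g'(f)\|h_{L-1}\|^2$, so
$$\Phi_\xi\ge\big(\tfrac12g(f)^2-\sigma^2\big)\|h_{L-1}\|^2-\sigma^2mL\,\psi(f)_- .\tag{11}$$

By Lemma B.3, for each $t\le T_*$ the event $\{f_t\le1,\ \|h_{L-1}\|^2\ge cB/L\}$ fails with probability at most $C\sqrt B$. So with probability $1-C'\sqrt B$, it holds on at least half of $[0,T_*]$. In that case the positive term in (11) integrates to at least $c'BT_*/L=c'L\gamma$.

By Lemma B.3 and (9), the other contributions to $I_{T_*}$ satisfy
$$\mathbb E|\log2-\mathcal L_0|+\sigma^2\,\mathbb E\int_0^{T_*}\big(\|h_{L-1}\|^2+mL|f_t|\big)dt\le C\gamma .$$
By Markov's inequality, $I_{T_*}\ge4\gamma$ with probability at least $1-C/L$.

**Step 2: the rescaling field.** On the open set $\{f>0\}$, all activation vectors are nonzero. With $h_L=f$, define
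$$\eta_l=\frac{h_lh_{l-1}^\top}{\|h_l\|^2},\qquad Q=\sum_l\rho_l^{-2}\ge Lf^{-2/L},\qquad\bar\eta=\frac{(\eta_1,\dots,\eta_L)}Q .$$
We have $\|\eta_l\|^2=\rho_l^{-2}$ and $\langle\eta_l,W_l\rangle=1$.

Replacing $W_l$ by $W_l+u\eta_l$, for small $u$, multiplies $h_l,\dots,h_L$ by $1+u\rho_l^{-2}$. Thus $\langle\eta_l,\nabla_{W_l}f\rangle=f\rho_l^{-2}$. This proves (3) for $f>0$, and negating $W_L$ covers $f<0$. For $u>0$, the replacement increases $\rho_l$ and changes no other ratio, so $1/Q$ increases along $\eta_l$.

Let $k_l\ge1$ be the number of positive coordinates of $h_l$. The divergence of $z\mapsto\phi(z)/\|\phi(z)\|^2$ at the preactivation vector is $(k_l-2)/\|h_l\|^2$. Hence $\operatorname{div}_{W_l}\eta_l=(k_l-2)\rho_l^{-2}$. Altogether, almost everywhere,
$$\langle\bar\eta,\nabla f\rangle=f,\qquad\|\bar\eta\|^2=\langle\bar\eta_l,W_l\rangle=1/Q,\qquad\operatorname{div}\bar\eta\ge-1.\tag{12}$$

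On $(T_*,T]$ take $\xi=\omega(f)\bar\eta$, where $\omega=0$ on $(-\infty,0]$ and, for $z>0$,
$$\omega=\frac{L\lambda}2\theta\chi^2,\qquad\theta(z)=\min\{(z-\gamma)_+,\,z^{-2/L}\},\qquad\chi(z)=\min\{1,(2-z/F)_+\}.$$
This field is locally Lipschitz, because it vanishes on $\{f\le\gamma\}$.

For $f>0$ we have $2\omega/Q\le\psi$. Indeed, $\omega=0$ for $f\ge2F$, and otherwise $2\omega/Q\le\lambda\theta f^{2/L}\le\lambda\min\{f,1\}$. By (12), it follows that $2\|\xi\|^2\le\omega\psi$ and that the last term of $\Phi_\xi$ is nonnegative. Using $z\theta'\ge-\theta$ and $z(\chi^2)'\ge-4\chi\mathbf 1\{z>F\}$, we obtain
$$\Phi_\xi\ge\omega\psi+2\sigma^2(f\omega'-\omega)\ge\frac{L\lambda}2\theta\Big[\chi^2(\psi-4\sigma^2)-8\sigma^2\chi\mathbf 1\{f>F\}\Big].$$

On $[\gamma,2F]$, (9) gives $\psi-4\sigma^2\ge\frac\lambda2\min\{f,1\}$. For $f>F$ we minimize the resulting quadratic in $\chi$. For $f\le0$ we have $\xi=0$ and $\Phi_\xi\ge-\sigma^2mL\psi_-$. These cases give
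$$\Phi_\xi\ge-16L\sigma^4-2\sigma^2mL(\mathcal L-\log2)_+\qquad\text{almost everywhere},\tag{13}$$
$$\Phi_\xi\ge\frac{L\lambda^2}8\min\{f^2,F^{-2/L}\}\qquad\text{almost everywhere on }\{2\gamma\le f\le F\}.\tag{14}$$

**Step 3: a differential inequality.** By (7), with probability at least $1-2/L$ we have $\int_0^TY_t\,dt\le L/m$. Work on this event and on the event of Step 1.

As long as $I_t\ge0$, (10) gives $(\mathcal L_t-\log2)_+\le Y_t$. By (13) and (9), the integral of $(\Phi_\xi)_-$ from time $T_*$ is then at most
$$16L\sigma^2/m+2L^2\sigma^2\le\gamma .$$
Since $I$ is continuous and $I_{T_*}\ge4\gamma$, it never reaches $0$. Therefore
$$I_t\ge K_t:=3\gamma+\int_{T_*}^t(\Phi_\xi)_+\,ds\qquad\text{for all }t\in[T_*,T].$$

Call such a time *good* if $Y_t\le\gamma$. The other times have measure at most $L/(m\gamma)$. At a good time, (10) gives $\log2-\mathcal L_t\ge\frac23K_t$. Since $\mathcal L\ge\max\{0,\log2-f_+/2\}$, it follows that $K_t\le2$ and $f_t\ge K_t$.

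At almost every good time with $f_t\le F$, (14) now gives
$$1\le\frac8{L\lambda^2}\big(K_t^{-2}+F^{2/L}\big)\dot K_t .$$
The function $K$ is nondecreasing and lies in $[3\gamma,2]$ at those times. So their total measure is at most
$$\frac8{L\lambda^2}\Big(\frac1{3\gamma}+2F^{2/L}\Big)\le\frac{C\Theta}L .$$

On $[T_*,T]$ we have $1+\mathcal L_t\le2+Y_t$. On $[0,T_*]$, Theorem 3.2 and Markov's inequality give $\int(1+\mathcal L_t)\,dt\le LT_*$ with probability at least $1-2/L$. The integral in the lemma is therefore at most
$$LT_*+\frac Lm+\frac{2L}{m\gamma}+\frac{C\Theta}L\le\Theta .\qquad∎$$

### C.3 Proof of Theorem 4.1

Lemma 4.3 controls most times. The next lemma carries its conclusion to the final time.

**Lemma C.1.** If $1\le s\le T$ and $\sigma^2T\le1/m$, then on every dataset
$$\mathbb E(\mathcal L_T-\mathcal L_s)_+\le Cm^2L^2\sigma^2\log(1/\sigma^2).$$

*Proof.* By Lemma B.1, on $[0,T]$ we have
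$$\mathbb E\|W_t\|^2\le v:=CL(m+T),\qquad\mathbb E\|b(W_t)\|^2\le G:=dL(C(m+T))^{L-1}.$$
Let $\pi$ be the density of $\mathcal N(0,vI)$, and let $q_s$ be the density of $W_s$.

Put $\tau=\sigma^2/G$. Condition on $W_{s-\tau}=w$, and compare the law of $W_s$ with $\mathcal N(w,2\sigma^2\tau I)$. By (5), their KL divergence is at most $1/4$ on average over $w$. The log-density ratio of this Gaussian to $\pi$ at a point $u$ is at most $\frac p2\log\frac v{2\sigma^2\tau}+\frac{\|u\|^2}{2v}$. By convexity of KL, and since $mT\le\sigma^{-2}$,
$$\mathrm{KL}(q_s\|\pi)\le1+\frac p2\log\frac{vG}{\sigma^4}\le CpL\log(1/\sigma^2).$$

Apply (6) on $[s,T]$ with $\Xi=1$. The variable $X=(\mathcal L_T-\mathcal L_s)/\sigma^2+\log\big(\pi(W_T)/q_s(W_s)\big)$ satisfies $\mathbb EX_+\le\mathbb Ee^X\le1$. Moreover,
$$\frac{\mathcal L_T-\mathcal L_s}{\sigma^2}\le X+\log\frac{q_s}\pi(W_s)+\frac{\|W_T\|^2}{2v}.$$
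The positive part of the logarithm has expectation at most $\mathrm{KL}(q_s\|\pi)+1$. Taking expectations of positive parts proves the lemma. ∎

**The datasets.** Put $F=2e^{3L}n$ and $k=\lceil\log_2(2F)\rceil$. Then $k\le\min\{2L^2,n/4\}$. For each $j=1,\dots,k$, let $\mathcal D$ contain $\lfloor n/(2k)\rfloor$ copies of $(2^{-j}x,+1)$. The remaining records, at least half of the total, equal $(x,+1)$. To obtain $\mathcal D'$, change one of these to $(x,-1)$.

On $[0,1]$ we have $\psi(z)\ge z/8$. For $z\in[1,2F]$, some $j$ has $2^{-j}z\in[\frac12,1]$, so $\psi(z)\ge1/(32k)$. Hence Lemma 4.3 applies with $\lambda=L^{-3}$. Since $F^{2/L}\le Cn^{2/L}$, we have $\Theta\le CT/L$.

**Training on $\mathcal D$.** By Lemma 4.3, the expected measure of $\{t:f_t\le F\}$ is at most $CT/L$. So some deterministic $s\in[T/2,T]$ satisfies $\mathbb P(f_s\le F)\le C/L$.

If $f_s>F$ and $f_T\le F/2$, then
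$$\mathcal L_T-\mathcal L_s\ge\int_{F/2}^F\frac{\psi(z)}z\,dz\ge L^{-3}\log2 .$$
We have $\sigma^2\le\sqrt B\le2^{-L/3}$ and $m^2\le2^{L/10}$. Lemma C.1 therefore gives $\mathbb E(\mathcal L_T-\mathcal L_s)_+\le2^{-L/5}$. By Markov's inequality, $\mathbb P(f_T\le F/2)\le C/L$.

**Training on $\mathcal D'$.** The flipped record gives $\mathcal L_T\ge f_T/n$, and (8) gives $\mathbb E\mathcal L_T\le6e^L$. Thus
$$\mathbb P(f_T>e^{3L}n)\le6e^{-2L}\le e^{-L}.$$

The two probabilities violate $(L/2,1/2)$-DP. By data processing, the KL divergence is at least $(1-C/L)L-\log2\ge L/2$. ∎

## D Deferred proofs for Section 5

### D.1 Proof of Theorem 5.1

**Part 1.** Put $t_0=\min\{T_*,T/L\}$, so that Theorem 3.2 applies on $[0,t_0]$. With probability $1-C\sqrt B>1/2$, we have $\int_0^{t_0}\mathcal L_t\,dt\ge t_0/2$.

The utility hypothesis thus forces $t_0\le2L^{-26}T$. Hence $t_0=T_*$ and $T\ge\frac12L^{18}B^{-1/2}$.

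Suppose $n\le B^{-L/4}$. Then $n\le2^{L^2}$ and $n^{2/L}\le B^{-1/2}$. Theorem 4.1 applies and contradicts privacy.

**Part 2.** By symmetry, take $y=+1$. Put $\alpha=L^{-26}$, $F=\log(2/\alpha)$ and $\lambda=\alpha^2/5$. The function $\psi(z)=z/(1+e^z)$ satisfies the hypothesis of Lemma 4.3.

Choose $T=2\Theta/\alpha\le L^CB^{-1/2}$ and $\sigma^2=1/(mLT)$. The risk is at most $\alpha/2$ whenever $f_t>F$. So $\bar{\mathcal L}\le\alpha$ with probability at least $1-C/L$.

By (2), $m\le T\le2^L$. Theorem 3.1 then bounds the KL privacy loss by $(CT)^L/n^2$, which gives the stated sample size.

**Part 3.** Again take $y=+1$. Choose $T=1/(m\alpha^2)$ and $\sigma^2=\alpha^2/L$. The width condition and (2) give $T\le T_*$. Theorem 3.2 bounds the KL privacy loss by $CL^2/(\alpha^4n^2)$.

Use the last-layer field of (11) on all of $[0,T]$. By Lemma 4.2 and Jensen's inequality, $\mathbb E\int_0^T\Phi_\xi\,dt\le\mathbb E\mathcal L_0\le3$. Combine this with (11), (8), Lemma B.3 and $\psi_-\le\mathcal L$ to get
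$$\mathbb E\int_0^Tg(f_t)^2\|h_{L-1}\|^2dt\le C\big(1+\sigma^2TB+\sigma^2TmL\big)\le C'.$$
By Lemma B.3, at each time $\|h_{L-1}\|^2\ge cm$ outside probability $e^{-L^3}$. Hence
$$\frac1T\int_0^T\mathbb Eg(f_t)^2dt\le\frac C{mT}+e^{-L^3}\le C'\alpha^2 .$$
Finally, $\ell(z)\le2g(z)(1+\ell(z))$ for all $z$. Cauchy–Schwarz and (8) give $\mathbb E\bar{\mathcal L}\le C\alpha$. ∎

### D.2 Proof of Proposition 5.2

Theorem 3.2 forces $T>T_*$. Choose a record $i$ and a time $t$ uniformly at random. Since $\ell(0.1)>0.64$, Markov's inequality gives $y_if_{W_t}(x_i)\ge0.1$ with probability at least $1/5$. On that event, (3) gives $\|\nabla f_{W_t}(x_i)\|^2\ge L/100$.

Because $\ell(z)-\ell(-z)=-z$, flipping $y_i$ changes the drift by exactly $\pm\nabla f_W(x_i)/n$. By (5), the KL divergence averaged over $i$ is at least
$$\frac{LT}{2000\,n^2\sigma^2}\ge\frac{mL^2T_*^2}{2000\,n^2}\ge\frac1{Bn^2}.\qquad∎$$
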